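# Sharp limits to the gain from jointly tuning control variates and importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear control variates are combined with a Gaussian mean shift, and the jointly optimal parameters are compared with those found by exactly optimizing one technique at a time. Performance is measured by the factor by which the second moment of the estimator is reduced. Let $G$ be the best possible factor. For every payoff with a finite moment of order above two, and uniformly in the dimension, tuning the control variates first and the drift second achieves $G^{4\sqrt2-5}$, up to a power of $\ln G$. The opposite order may achieve only $G^{o(1)}$. For nonnegative payoffs, the drift alone achieves $G^{0.8725\ldots}$, again up to a power of $\ln G$. Both exponents are best possible, even for the better of the two orders. After $m$ alternating passes, the worst-case fraction of $\ln G$ still missing, as $G\to\infty$ and over all dimensions, is $((\ln 2+o(1))/m)^m$.

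*Keywords:* Alternating minimization, control variates, importance sampling, lower bounds, Monte Carlo methods, variance reduction.

*2020 Mathematics Subject Classification:* 65C05, 90C26, 60G15.

## 1 Introduction

This paper determines how much can be gained by optimizing control variates (CV) and importance sampling (IS) together. It does so in three steps: (i) we show how an error in the CV coefficient limits the IS drift, (ii) we derive the exact worst-case exponents for tuning the two techniques one after the other, and (iii) we find the rate at which the loss disappears when the tuning is repeated.

Kawai [7] combines linear CV with a Gaussian change of drift. His Corollary 3.4 exhibits two choices of parameters that need no simultaneous search: the optimal CV followed by the best drift for it, and the optimal drift followed by the best CV for it. His two-time-scale algorithm is motivated by the possibility that some pair of parameters beats both. The size of the possible improvement is left open, and it is the subject of this paper.

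Each technique by itself is well understood. For the Gaussian drift, see Glasserman *et al.* [3], Arouna [1] and Jourdain and Lelong [6]. For mixture proposals whose component densities serve as controls, Owen and Zhou [9] bound the variance in terms of that of the best component, and He and Owen [4] prove joint convexity. Adaptive combinations are studied by Kawai [8] and Demange-Chryst *et al.* [2]. The closest recent work is that of Henderson and Pasupathy [5]. They alternate between a regression step and a regularized nonparametric update of the sampling law, and prove convergence for that jointly convex problem. They observe that the gain over the better single technique is sometimes substantial and sometimes modest. We know of no earlier sharp worst-case comparison between sequential and joint tuning of CV and a Gaussian drift, a problem that is not jointly convex.

We compare second moments, as is usual in rare-event simulation, and we take every optimization step to be exact. Let $G$ be the ratio of the second moment of plain Monte Carlo to the smallest second moment in the combined family. A rule *loses the fraction* $r$ if its second moment is $G^r$ times the smallest one. Table 1 gives the worst-case fractions as $G\to\infty$, over all dimensions and all payoffs with a finite moment of order above two. Every entry is attained in the limit by explicit one-dimensional payoffs.

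| Rule | All payoffs | Nonnegative payoffs |
|---|---|---|
| CV alone | $1$ | $1$ |
| IS alone | $1$ | $\sigma$ |
| IS, then CV | $1$ | $\sigma$ |
| CV, then IS | $\rho$ | $\rho$ |
| Better of the two orders | $\rho$ | $\sigma$ |

Table 1: Worst-case lost fractions. Here $\rho=6-4\sqrt2=0.3431\ldots$, and $\sigma=0.1274\ldots$ is defined in (4.3).

Thus, up to logarithmic factors, a joint search can at best raise the sequential reduction factor to the power $1/(1-\rho)=(5+4\sqrt2)/7\approx1.522$. For nonnegative payoffs, it can at best raise the factor of IS alone to the power $1/(1-\sigma)\approx1.146$. Neither power can be lowered. We also show that no fixed number of alternating passes recovers the full exponent in the worst case, although the lost fraction decays factorially in the number of passes.

Section 2 fixes the setting. Section 3 studies IS with a misspecified CV coefficient. Section 4 proves the entries of Table 1, Section 5 treats repeated passes, and Section 6 concludes.

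## 2 Preliminaries

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $a\vee b=\max(a,b)$, and $a_\pm=(\pm a)\vee0$. A function $\phi$ is *$c$-strongly convex* if $\phi-c|\cdot|^2/2$ is convex.

Let $X$ be a standard normal vector in $\mathbb R^d$. A *payoff* is a real random variable $F$ on the same probability space such that $\mathbb E|F|^p<\infty$ for some $p>2$. We exclude the trivial case where $F=\langle\theta,X\rangle$ a.s. for some $\theta$. The quantity to be estimated is $C:=\mathbb E[F]$. The payoff need not be a function of $X$, so the Brownian setting of [7] is covered by taking $X=W_T/\sqrt T$ and rescaling the parameters.

### 2.1 The combined estimator

For $\lambda\in\mathbb R^d$, set
$$w_\lambda:=e^{-\langle\lambda,X\rangle+|\lambda|^2/2},\qquad \|Y\|_\lambda^2:=\mathbb E[w_\lambda Y^2].$$
Under the measure with density $1/w_\lambda$, the variable $w_\lambda(F-\langle\theta,X\rangle)$ has mean $C$ and second moment
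$$M(\theta,\lambda):=\|F-\langle\theta,X\rangle\|_\lambda^2 .$$
Its variance $M-C^2$ is the function $V_3$ of [7]. The identity $\mathbb E[w_\lambda f(X)]=e^{|\lambda|^2}\mathbb E[f(X-\lambda)]$ gives
$$\|\langle u,X\rangle\|_\lambda^2=e^{|\lambda|^2}\left(|u|^2+\langle u,\lambda\rangle^2\right).\tag{2.1}$$

For fixed $\lambda$, the minimizer $h(\lambda)$ of $M(\cdot,\lambda)$ is given by orthogonal projection, and it solves
$$e^{|\lambda|^2}(I_d+\lambda\lambda')h(\lambda)=\mathbb E[w_\lambda FX].\tag{2.2}$$

For fixed $\theta$, put $L_\theta:=\ln M(\theta,\cdot)$. This is $|\cdot|^2/2$ plus a log-Laplace transform, so it is smooth and $1$-strongly convex, a fact also exploited in [6]. Denote its minimizer by $g(\theta)$ and its minimum by $\Lambda(\theta)$. Then
$$L_\theta(\mu)\ge\Lambda(\theta)+\tfrac12|\mu-g(\theta)|^2,\qquad\mu\in\mathbb R^d.\tag{2.3}$$
With $\theta^*:=h(0)$ and $\lambda^*:=g(0)$, the two sequential choices of [7] are $(\theta^*,g(\theta^*))$ and $(h(\lambda^*),\lambda^*)$.

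### 2.2 The loss of a parameter choice

Since $\mathbb E[1/w_\lambda]=1$, the Cauchy–Schwarz inequality gives
$$M(\theta,\lambda)\ge\big(\mathbb E|F-\langle\theta,X\rangle|\big)^2\ge C^2.\tag{2.4}$$
The middle term is continuous and positive, and it tends to infinity with $|\theta|$. Hence $M_\circ:=\inf M$ is positive. Define
$$G:=\frac{M(0,0)}{M_\circ},\qquad J:=\ln G,\qquad \varepsilon:=\ln(2+J),\qquad\Delta(\theta,\lambda):=\ln\frac{M(\theta,\lambda)}{M_\circ}.$$
The fraction lost by $(\theta,\lambda)$ is $\Delta(\theta,\lambda)/J$.

*The constants implied by $O(\varepsilon)$, and all other implied constants in our upper bounds, are absolute. They do not depend on the payoff, the dimension or the number of passes.*

Our examples are sequences of payoffs indexed by $n\to\infty$, and we use the following observation for them. Suppose that $0<a'\le a$ and
$$M_\circ\le e^{o(n)},\qquad e^{a'n+o(n)}\le M(\theta,\lambda)\le M(0,0)\le e^{an+o(n)}.\tag{2.5}$$
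Then $J\to\infty$ and $\liminf\Delta(\theta,\lambda)/J\ge a'/a$, because $(a'+z)/(a+z)$ is nondecreasing in $z=-n^{-1}\ln M_\circ$.

**Remark 2.1.** We compare with the global minimum, and we do not use the assertions in [7, Proposition 4.1 and Theorem 4.3] that $M(h(\lambda),\lambda)$ and $M(\theta,g(\theta))$ are convex. These assertions fail in general. For $d=1$ and $F=|X|$, symmetry gives $h(0)=g(0)=0$. At the origin,
$$M_{\theta\theta}=2,\qquad M_{\lambda\lambda}=4,\qquad M_{\theta\lambda}=2\,\mathbb E|X|^3=4\sqrt{2/\pi}.$$
The Hessian determinant $8-32/\pi$ is negative, so both functions have a negative second derivative at zero. The call payoff $X_+=(|X|+X)/2$ behaves in the same way, after a shift and rescaling of $\theta$.

## 3 Importance sampling with misspecified control variates

We first show that the regression coefficient $h(\kappa)$ must be close to every $\theta$ that performs well with some drift.

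**Lemma 3.1.** *For all $\theta,\kappa,\nu\in\mathbb R^d$,*
$$\ln|h(\kappa)-\theta|^2\le L_\theta(\nu)+|\kappa-\nu|^2-|\nu|^2+\ln\left(1+|2\kappa-\nu|^2\right).$$

*Proof.* Let $u=h(\kappa)-\theta$ and $f=F-\langle\theta,X\rangle$. We may assume $u\ne0$. The variable $\langle u,X\rangle$ is the projection of $f$ onto the linear functions in the norm $\|\cdot\|_\kappa$. Also, $w_\kappa^2/w_\nu=e^{-|\kappa-\nu|^2}w_{2\kappa-\nu}$. Hence
$$e^{|\kappa|^2}|u|^2\le\|\langle u,X\rangle\|_\kappa^2=\mathbb E[w_\kappa f\langle u,X\rangle]\le e^{-|\kappa-\nu|^2/2}\,\|f\|_\nu\,\|\langle u,X\rangle\|_{2\kappa-\nu}.$$
Square this, apply (2.1), and use $|2\kappa-\nu|^2-|\kappa-\nu|^2-2|\kappa|^2=|\kappa-\nu|^2-|\nu|^2$. □

**Lemma 3.2.** *For every $\theta$,*
$$\tfrac12|g(\theta)|^2\le L_\theta(0)-\Lambda(\theta)\le J+\ln6 .$$
*Moreover, the infimum $M_\circ$ is attained.*

*Proof.* The first inequality is (2.3). Put $Q=\exp(L_\theta(0)-\Lambda(\theta))$. We have
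$$M(\theta,0)=M(\theta^*,0)+|\theta-\theta^*|^2\le M(0,0)+|\theta-\theta^*|^2 .$$
Lemma 3.1 with $\kappa=0$ and $\nu=g(\theta)$ then yields
$$Q\le G+1+|g(\theta)|^2\le G+1+2\ln Q\le G+2+Q/2 .$$
Thus $Q\le6G$. By this bound and (2.4), a minimizing sequence of the form $(\theta_k,g(\theta_k))$ is bounded. Attainment follows by continuity. □

All optimal drifts therefore lie in the ball
$$B:=\{\mu:|\mu|^2\le2J+2\ln6\}.$$
For $\kappa,\nu\in B$, the last term in Lemma 3.1 is $O(\varepsilon)$.

Define $q_u(\mu):=\ln|u|^2+|\mu|^2$, with $q_0\equiv-\infty$. By (2.1) and the triangle inequality,
$$L_{\theta'}(\mu)\le \big(L_\theta\vee q_{\theta'-\theta}\big)(\mu)+O(\varepsilon),\qquad\mu\in B.\tag{3.1}$$
This bound need not be accurate at a given $\mu$, since the two terms of $F-\langle\theta,X\rangle-\langle\theta'-\theta,X\rangle$ may cancel. The next result shows that it nevertheless identifies the minimum and the minimizer, whenever $\theta'$ is the worse of the two coefficients.

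**Proposition 3.3.** *Let $\theta,\theta'\in\mathbb R^d$, and let $\bar\mu$ be the minimizer of $\psi:=L_\theta\vee q_{\theta'-\theta}$. Then $\bar\mu\in B$ and*
$$\Lambda(\theta)\vee\Lambda(\theta')=\psi(\bar\mu)+O(\varepsilon).$$
*If moreover $\Lambda(\theta')\ge\Lambda(\theta)$, then $|g(\theta')-\bar\mu|^2=O(\varepsilon)$.*

*Proof.* The function $\psi$ is $1$-strongly convex, and $\psi(\mu)\ge\psi(g(\theta))$ whenever $|\mu|\ge|g(\theta)|$. Hence $|\bar\mu|\le|g(\theta)|$ and $\bar\mu\in B$. Clearly $\Lambda(\theta)\le\psi(\bar\mu)$, and (3.1) gives $\Lambda(\theta')\le\psi(\bar\mu)+O(\varepsilon)$.

For the reverse inequality, put $u=\theta'-\theta$ and, for $t\in[0,1]$,
$$\nu_t=(1-t)g(\theta)+tg(\theta'),\qquad\Lambda_t=(1-t)\Lambda(\theta)+t\Lambda(\theta').$$
Fix $t$ that maximizes $H(t)=\Lambda_t-|\nu_t|^2$ over $[0,1]$. For $i=0,1$,
$$\Lambda_i+|\nu_t-\nu_i|^2-|\nu_i|^2=H(t)+H'(t)(i-t)\le H(t).$$
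By Lemma 3.1, both $|h(\nu_t)-\theta|^2$ and $|h(\nu_t)-\theta'|^2$ are at most $e^{H(t)+O(\varepsilon)}$. Therefore
$$q_u(\nu_t)\le\Lambda_t+O(\varepsilon).\tag{3.2}$$

Next let $Y_i=e^{-\Lambda_i}w_{\nu_i}$, $f=F-\langle\theta,X\rangle$ and $f'=F-\langle\theta',X\rangle$. Then $\mathbb E[Y_0f^2]=\mathbb E[Y_1f'^2]=1$ and
$$e^{-\Lambda_t}w_{\nu_t}\le Y_0^{1-t}Y_1^t\le Y_0\vee Y_1 .$$
Split the expectation $\|f\|_{\nu_t}^2$ according to whether $Y_0\ge Y_1$. On the event $\{Y_0<Y_1\}$, use $f^2\le2f'^2+2\langle u,X\rangle^2$. This gives
$$\|f\|_{\nu_t}^2\le3e^{\Lambda_t}+2\|\langle u,X\rangle\|_{\nu_t}^2\le e^{\Lambda_t+O(\varepsilon)},$$
where the last step uses (2.1) and (3.2). Hence
$$\psi(\bar\mu)\le\psi(\nu_t)\le\Lambda_t+O(\varepsilon)\le\big(\Lambda(\theta)\vee\Lambda(\theta')\big)+O(\varepsilon).$$

Finally, if $\Lambda(\theta')\ge\Lambda(\theta)$, then (2.3) and (3.1) give
$$\tfrac12|g(\theta')-\bar\mu|^2\le\psi(\bar\mu)-\Lambda(\theta')+O(\varepsilon)=O(\varepsilon).\qquad\square$$

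*In the next lemma and in the proofs of all upper bounds, we scale $F$ so that $M_\circ=1$, fix a global minimizer $(\theta_\circ,\lambda_\circ)$, and write $\phi:=L_{\theta_\circ}$.* Then $\phi$ has minimum zero at $\lambda_\circ$, and Lemma 3.2 gives
$$\tfrac12|\lambda_\circ|^2\le\phi(0)\le J+\ln6.\tag{3.3}$$

**Lemma 3.4.** *Let $\mu\in\mathbb R^d$, $A=\phi(\mu)$ and $l=|\lambda_\circ-\mu|$. For $x\in[0,l]$, let $\mu^x$ be the point of the segment $[\mu,\lambda_\circ]$ at distance $x$ from $\mu$. If $l>0$, then*
$$\phi(\mu^x)\le A-bx+\tfrac12x^2,\qquad\text{where}\quad b:=\frac Al+\frac l2\ge\sqrt{2A}\ge l.\tag{3.4}$$
*In all cases, some $x\in[0,l]$ satisfies $\phi(\mu^x)\vee x^2\le\rho A$, where $\rho=6-4\sqrt2$.*

*Proof.* Strong convexity gives $\phi(\mu^x)\le(1-x/l)A-x(l-x)/2$ and $l^2\le2A$, which prove (3.4). If $l^2\le\rho A$, take $x=l$. Otherwise take $x=\sqrt{\rho A}=(2-\sqrt2)\sqrt A$. Then $\phi(\mu^x)\le(\sqrt{2A}-x)^2/2=\rho A$. □

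## 4 Parameter search in one pass

The examples in this section have $d=1$. They are built from the digital payoff
$$Z:=e^{n/4}\,\mathbb 1\{X>\sqrt n\}.$$
Since $\|Z\|_\mu^2=e^{n/2+\mu^2}\,\mathbb P(X>\sqrt n+\mu)$, we have, uniformly for bounded $y$,
$$\|Z\|^2_{\sqrt n y}=e^{n(y^2/2-y)+o(n)}\ \ (y\ge0),\qquad\|Z\|_{\sqrt ny}^2\ge\|Z\|_0^2=e^{o(n)}\ \ (y\le0).\tag{4.1}$$

No control variate can remove the jump of $Z$. Indeed, the squared distance in $L^2([-1,1])$ from $\mathbb 1_{(0,1]}$ to the affine functions is $1/8$. Suppose that $F$ equals $cZ$ plus a linear function of $X$ on $\{|X-\sqrt n|\le1\}$. Restricting the expectation to this event gives
$$\min_\theta M(\theta,\sqrt ny)\ge c^2e^{n(y^2/2-y)+o(n)},\tag{4.2}$$
uniformly for bounded $y$.

In every example of this paper, (2.4) gives $J=O(n)$. Hence $B/\sqrt n$ is bounded and $\varepsilon=o(n)$.

### 4.1 Control variates first

**Theorem 4.1.** *(i) For every payoff,*
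$$\Delta(\theta^*,g(\theta^*))\le\rho J+O(\varepsilon).$$

*(ii) For $F=Z$, as $n\to\infty$, we have $J\to\infty$ and*
$$\frac{\Delta(\theta^*,g(\theta^*))}J\to\rho,\qquad\frac{\Delta(\theta^*,0)}J\to1,\qquad\frac{\Delta(0,\lambda^*)}J\to0 .$$

*(iii) For $F=Z+X$, as $n\to\infty$, we have $J\to\infty$ and*
$$\frac{\Delta(\theta^*,g(\theta^*))}J\to\rho,\qquad\frac{\Delta(h(\lambda^*),\lambda^*)}J\to1 .$$

*Proof.* (i) Lemma 3.1 with $\theta=\theta_\circ$, $\kappa=0$ and $\nu=\lambda_\circ$ gives $q_{\theta^*-\theta_\circ}(\mu)\le|\mu|^2+O(\varepsilon)$. Apply (3.1) at the point supplied by Lemma 3.4 with $\mu=0$. This yields $\Lambda(\theta^*)\le\rho\,\phi(0)+O(\varepsilon)$, and (3.3) completes the proof.

(ii) Both ends of the chain $C^2\le M_\circ\le M(0,\lambda^*)\le M(0,\sqrt n)$ equal $e^{-n/2+o(n)}$. So $J=n/2+o(n)$, and the third limit follows. The second follows from (4.2) with $y=0$.

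For the first, note that $\theta^*=\mathbb E[ZX]=e^{-n/4}/\sqrt{2\pi}$, and apply Proposition 3.3 with $\theta=0$ and $\theta'=\theta^*$. By (4.1),
$$\frac{\psi(\sqrt ny)}n\to-\frac12+\max\Big\{\frac{(1-y)^2}2,\;y^2\Big\},\qquad y\ge0,$$
uniformly for bounded $y$, while $\psi(\sqrt ny)\ge o(n)$ for $y\le0$. The limiting minimum is $-1/2+\rho/2$, attained at $y=\sqrt2-1$. It exceeds $\lim\Lambda(0)/n=-1/2$. Hence $\Lambda(\theta^*)/n\to-1/2+\rho/2$, as required.

(iii) Adding $X$ to the payoff only translates $\theta$, so $M_\circ$ and $\Lambda(\theta^*)$ are as in (ii). We still have $M(0,0)=e^{o(n)}$, which gives the first limit. Since $F^2\ge X^2$, (2.1) gives $e^{|\lambda^*|^2}\le M(0,\lambda^*)\le M(0,0)$. Thus $\lambda^*=o(\sqrt n)$, and (4.2) gives the second limit. □

Part (i) says that, for an absolute constant $K$,
$$M(\theta^*,g(\theta^*))\le(2+\ln G)^K\,M_\circ^{\,4\sqrt2-5}\,M(0,0)^{6-4\sqrt2}.$$
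By part (ii), the estimation of a Gaussian tail probability $p$ is a worst case. There IS alone has second moment $p^{2+o(1)}$, whereas fitting the CV beforehand gives $p^{4\sqrt2-4+o(1)}$. The fitted coefficient is tiny, but (2.1) multiplies its square by $e^{|\lambda|^2}$, and this stops the drift short of its target.

### 4.2 Importance sampling first

Theorem 4.1(iii) shows that tuning the drift first recovers no fixed fraction of $J$ in general. The situation is different for nonnegative payoffs. Define
$$\sigma:=\max_{0\le v\le\sqrt3-1}\frac{v(4-4v-v^2)}{8-4v^2-v^3}=0.1274\ldots.\tag{4.3}$$
The maximizer is the root $v\approx0.485$ of $v^3-v^2-8v+4=0$. For $v>0$ and $k=v+v^2/2$, the fraction in (4.3) equals $(v^2-k^2/2)/(k-k^2/2)$.

**Theorem 4.2.** *(i) For every nonnegative payoff,*
$$\Delta(h(\lambda^*),\lambda^*)\le\Delta(0,\lambda^*)\le\sigma J+O(\varepsilon).$$

*(ii) There is a sequence of nonnegative payoffs with $d=1$ and $J\to\infty$ such that*
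$$\frac{\min\{\Delta(h(\lambda^*),\lambda^*),\ \Delta(\theta^*,g(\theta^*))\}}J\to\sigma .$$

*Proof.* (i) The first inequality is the definition of $h$. For the second, we may assume $\theta_\circ\ne0$. Put $l=|\lambda_\circ|$ and $\xi=\langle\theta_\circ,X\rangle/|\theta_\circ|$. On $\{\xi<0\}$, nonnegativity gives $F-\langle\theta_\circ,X\rangle\ge|\theta_\circ||\xi|$. By Jensen's inequality, $\mathbb E[w_{\lambda_\circ}\mid\xi]\ge e^{l^2/2-l|\xi|}$. Restricting to $-1/(1+l)<\xi<0$, we obtain
$$1=M_\circ\ge c\,|\theta_\circ|^2e^{l^2/2}(1+l)^{-3}$$
for an absolute constant $c>0$. Then (3.1), with $\theta=\theta_\circ$ and $\theta'=0$, gives
$$\Lambda(0)\le\max\{\phi(\mu),\,|\mu|^2-l^2/2\}+O(\varepsilon),\qquad\mu\in B.\tag{4.4}$$

If $l=0$, take $\mu=0$. Otherwise let $A=\phi(0)$ and let $b$ be as in (3.4). Put $k=l/b\in(0,1]$, and choose $v\in(0,\sqrt3-1]$ with $v+v^2/2=k$. Then $A=b^2(k-k^2/2)$ and $x:=bv\le l$. Moreover,
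$$A-bx+\tfrac12x^2=x^2-\tfrac12l^2=b^2\left(v^2-\tfrac12k^2\right)\le\sigma A .$$
Take $\mu=x\lambda_\circ/l$ in (4.4), and use (3.4) and (3.3).

(ii) Let $v$ be the maximizer in (4.3), and put $k=v+v^2/2$, $a=k-k^2/2$ and $\beta=e^{-k^2n/4}$. Consider a digital option plus a small put,
$$F=e^{an/2}Z+\beta X_- .$$
Then $F+\beta X=e^{an/2}Z+\beta X_+$. Uniformly for bounded $y\ge0$,
$$\|X_+\|_{\sqrt ny}^2\le e^{ny^2/2},\qquad\|X_-\|^2_{\sqrt ny}=e^{ny^2+o(n)}.$$
With (4.1), the first estimate gives
$$\ln M_\circ\le\Lambda(-\beta)\le\ln M(-\beta,\sqrt nk)\le o(n).$$
The second gives $L_0(\sqrt ny)=n\Psi(y)+o(n)$ for bounded $y\ge0$, where
$$\Psi(y):=\max\{a-y+y^2/2,\ y^2-k^2/2\}.$$
For $y\le0$, both $L_0(\sqrt ny)$ and $L_{-\beta}(\sqrt ny)$ are at least $an+o(n)$.

We have $\Psi(0)=a$, and $\Psi$ has its unique minimum $\sigma a$ at $y=v$. Hence $\lambda^*/\sqrt n\to v$, and (4.2) yields
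$$\ln M(h(\lambda^*),\lambda^*)\ge\sigma an+o(n).$$

For the other order, $\theta^*=\mathbb E[FX]\ge-\beta/2$, so $|\theta^*+\beta|\ge\beta/2$. Apply Proposition 3.3 with $\theta=-\beta$ and $\theta'=\theta^*$. Its function $\psi$ satisfies $\psi(\sqrt ny)\ge n\Psi(y)+o(n)$ for bounded $y\ge0$, and $\psi(\sqrt ny)\ge an+o(n)$ for $y\le0$. Since $\Lambda(-\beta)\le o(n)$, it follows that $\Lambda(\theta^*)\ge\sigma an+o(n)$.

Now (2.5) shows that the lower limit of the ratio in (ii) is at least $\sigma$. Part (i) bounds its upper limit by $\sigma$. □

Theorems 4.1 and 4.2 together establish every entry of Table 1.

## 5 Parameter search with alternating passes

Starting from $\lambda_0=0$, define
$$\theta_j=h(\lambda_{j-1}),\qquad\lambda_j=g(\theta_j),\qquad\Delta_j:=\Delta(\theta_j,\lambda_j),\qquad j\ge1.$$
The first pass gives $(\theta^*,g(\theta^*))$, and the sequence $\Delta_j$ is nonincreasing.

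### 5.1 An upper bound for all payoffs

The first bound below iterates Theorem 4.1(i). The second shows that the worst case of that theorem cannot recur at every pass. The contraction factors of the successive passes essentially share a total budget of $\ln2$. The inequality of arithmetic and geometric means then gives a superlinear rate, as it does in Winther's analysis of conjugate gradients [11].

**Theorem 5.1.** *There is an absolute constant $K$ such that, for every payoff and every $m\ge1$,*
$$\Delta_m\le\rho^mJ+K\sqrt{(1+J)\varepsilon}\tag{5.1}$$
*and*
$$\Delta_m\le e^{K\sqrt m}\Big(\frac{\ln2}m\Big)^mJ+K\varepsilon.\tag{5.2}$$

*Proof.* We first define a path which the drifts follow approximately. Put
$$D(\mu):=\phi(\mu)+|\lambda_\circ|^2-|\mu|^2 .$$
For $s\in[0,1]$, the function $\phi-sD$ differs by a constant from $(1-s)\phi+s|\cdot|^2$, so it is $(1+s)$-strongly convex. Let $\mu(s)$ be its minimizer, and write $D_s=D(\mu(s))$. Then $\mu(0)=\lambda_\circ$, $\mu(1)=0$ and $D_0=0$. By (3.3), $D_1\le3(J+\ln6)$.

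Adding the strong convexity inequalities at $\mu(s)$ and $\mu(s')$ gives
$$\Big(1+\frac{s+s'}2\Big)|\mu(s)-\mu(s')|^2\le(s-s')(D_s-D_{s'}).$$
Thus $D_s$ is nonnegative and nondecreasing in $s$. Since $2(x-y)/(x+y)\le\ln(x/y)$ for $x\ge y>0$, we obtain, for $s\ge s'$,
$$|\mu(s)-\mu(s')|^2\le D_s\ln\frac{1+s}{1+s'},\qquad|\mu(s)-\lambda_\circ|^2\le\tfrac23D_s.\tag{5.3}$$

For $j\ge1$, let
$$q_j=q_{\theta_j-\theta_\circ},\qquad\psi_j=\phi\vee q_j,\qquad T_j=q_j(\lambda_\circ)\vee0=\psi_j(\lambda_\circ).$$
By the optimality condition for a maximum of two smooth convex functions, the minimizer of $\psi_j$ is $\mu(s_j)$ for some $s_j\in[0,1]$. Furthermore, either $s_j=0$, or $\phi\le q_j$ at this point. In both cases $D_{s_j}\le T_j$. Proposition 3.3 and Lemma 3.1 give
$$\Delta_j=\min\psi_j+O(\varepsilon)\le T_j+O(\varepsilon),$$
$$|\lambda_j-\mu(s_j)|^2=O(\varepsilon),\qquad T_{j+1}\le|\lambda_j-\lambda_\circ|^2+O(\varepsilon).$$
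With $s_0:=1$, the last two relations also hold for $j=0$.

Write $a_j=\sqrt{D_{s_j}}$ and $b_j=|\mu(s_j)-\lambda_\circ|$. Taking $\eta$ to be a large absolute multiple of $\sqrt\varepsilon$, we have, for $j\ge0$,
$$a_{j+1}\le\sqrt{T_{j+1}}\le b_j+\eta,\qquad b_j\le0.82\,a_j.\tag{5.4}$$

*Proof of (5.1).* Let $\mu=\mu(s_j)$. The equation $(1-s_j)\nabla\phi(\mu)+2s_j\mu=0$ and convexity imply $\langle\mu,\lambda_\circ-\mu\rangle\ge0$. (If $s_j=0$, then $\mu=\lambda_\circ$.) In the notation of Lemma 3.4, it follows that $|\mu^x|^2-|\lambda_\circ|^2\le x^2-b_j^2$. Since $b_j^2\le D_1$, (5.4) gives
$$q_{j+1}(\mu^x)\le(b_j+\eta)^2+x^2-b_j^2\le x^2+O\big(\sqrt{(1+J)\varepsilon}\big).$$
By Lemma 3.4,
$$\phi(\mu(s_{j+1}))\le\min\psi_{j+1}\le\rho\,\phi(\mu(s_j))+O\big(\sqrt{(1+J)\varepsilon}\big).$$
Iterating this and using (3.3) proves (5.1).

*Proof of (5.2).* If $a_j\le13\eta$ for some $j<m$, then $\Delta_m\le\Delta_{j+1}=O(\varepsilon)$ by (5.4), and we are done. Otherwise $a_{j+1}\le0.9\,a_j$ for all $j<m$, and so $s_0>s_1>\dots>s_m$. The numbers
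$$\omega_j:=\ln\frac{1+s_j}{1+s_{j+1}},\qquad0\le j<m,$$
are positive, and their sum is at most $\ln2$.

Let $r_j=b_j/a_j\le0.82$, with $r_m=0$ if $a_m=0$. By (5.3) and the triangle inequality,
$$b_j\le\sqrt{\omega_j}\,a_j+r_{j+1}a_{j+1}.\tag{5.5}$$
Dividing by $a_j$ gives $r_j\le\sqrt{\omega_j}+0.9\,r_{j+1}$. Sum over $j<m$ and use $\sum\sqrt{\omega_j}\le\sqrt m$. Then $S:=r_1+\dots+r_m$ satisfies $S\le1+\sqrt m+0.9\,S$, so $S\le20\sqrt m$.

Inserting $a_{j+1}\le b_j+\eta$ into (5.5) gives
$$(1-r_{j+1})(b_j+\eta)\le\sqrt{\omega_j}\,a_j+\eta .$$
For $0\le r\le0.82$, we have $(1-r)^{-1}\le\min\{6,e^{6r}\}$. Together with (5.4), this yields
$$a_{j+1}\le\sqrt{T_{j+1}}\le\kappa_ja_j+6\eta,\qquad\kappa_j:=\min\big\{0.82,\ \sqrt{\omega_j}\,e^{6r_{j+1}}\big\}.$$
By induction, $\sqrt{T_m}\le a_0\prod_{j<m}\kappa_j+34\eta$. Since $a_0^2\le3(J+\ln6)$ and the product is at most one,
$$\Delta_m\le6J\prod_{j<m}\kappa_j^2+O(\varepsilon)\le6Je^{12S}\prod_{j<m}\omega_j+O(\varepsilon).$$
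Finally, $\prod_{j<m}\omega_j\le(\ln2/m)^m$. □

### 5.2 A matching construction

We now build payoffs that spend the budget $\ln2$ in equal parts. We prescribe the values and subgradients of a convex function along a trajectory, and interpolate them by a maximum of quadratics. This is the device used for the worst-case analysis of first-order methods by Taylor *et al.* [10]. Here the same function must also produce the right regression coefficients, and it must arise from a payoff.

**Theorem 5.2.** *For every $m\ge5$, there is a sequence of bounded nonnegative payoffs in dimension $m+2$ such that $J\to\infty$ and*
$$\liminf\frac{\Delta_m}J\ge\frac{\omega^{m+1}}6,\qquad\text{where}\quad\omega:=2\tanh\frac{\ln2}{2m+2}.$$

*Proof.* *Step 1: the trajectory.* Let $\gamma=2^{1/(m+1)}$, so that $\gamma=(1+\omega/2)/(1-\omega/2)$. Since $m\ge5$, we have $\omega<1/8$. Put $s_j=2\gamma^{-j}-1$ for $1\le j\le m+1$, and
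$$c_j:=s_j-\frac{1+s_j}2\,\omega=s_{j+1}+\frac{1+s_{j+1}}2\,\omega,\qquad1\le j\le m.$$
Then $s_{m+1}=0$ and $1>c_1>\dots>c_m=\omega/2$. For $1\le j\le m$, set
$$D_j=\omega^{j-1},\qquad\delta_j=D_j-D_{j+1},\qquad\phi_j=\sum_{i=j}^mc_i\delta_i,$$
with $D_{m+1}=\phi_{m+1}=0$. In particular, $\phi_m=\omega^m/2$.

Let $e_0,\dots,e_{m+1}$ be the standard basis of $\mathbb R^{m+2}$. Define
$$\zeta_j=\frac{1-c_j+\omega}{2\omega}\sqrt{\omega\delta_j},\qquad1\le j\le m.$$
We have $1-c_j+\omega=2\omega+(2-\omega)(1-\gamma^{-j})$ and $0\le1-\gamma^{-j}\le j\omega$. Hence
$$\sqrt{\omega\delta_j}\le\zeta_j\le(1+j)\,\omega^{j/2}.$$
Since $\sum_{j\ge1}(1+j)^28^{-j}<1$, we can choose $\zeta_0\ge0$ such that $\zeta:=\sum_{j=0}^m\zeta_je_j$ is a unit vector. Put
$$\mu_0=0,\qquad\mu_j=\zeta-\sum_{i=j}^m\sqrt{\omega\delta_i}\,e_i\quad(1\le j\le m+1).$$
All coordinates of these vectors are nonnegative, and $\mu_{m+1}=\zeta$. The choice of $\zeta_j$ gives $|\mu_{j+1}|^2-|\mu_j|^2=(1-c_j)\delta_j$ for $1\le j\le m$. Consequently, for $1\le i,j\le m+1$,
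$$|\mu_i-\mu_j|^2=\omega|D_i-D_j|,\qquad\phi_j=D_j-1+|\mu_j|^2.\tag{5.6}$$
Together with $|\zeta|=1$, this also gives
$$|\zeta-\mu_{j-1}|^2=D_j,\qquad1\le j\le m.\tag{5.7}$$

*Step 2: interpolation.* Let $\Phi$ be the maximum of the $2m$ quadratics
$$P_i(\mu)=\phi_i-\frac{2s_i}{1-s_i}\langle\mu_i,\mu-\mu_i\rangle+\tfrac12|\mu-\mu_i|^2,\qquad1\le i\le m,$$
$$Q_i(\mu)=2\langle\mu_i,\mu-\zeta\rangle+\tfrac12|\mu-\zeta|^2,\qquad0\le i\le m-1.$$
We claim that $\Phi(\mu_j)=\phi_j$ for $1\le j\le m+1$. By (5.6),
$$(1-s_i)\big(\phi_j-P_i(\mu_j)\big)=\phi_j-\phi_i-s_i(D_j-D_i)-\frac{1+s_i}2\,\omega\,|D_i-D_j|.$$
For $j\ge i$, the right side equals $\sum_{k=i}^{j-1}(c_i-c_k)\delta_k$. For $j<i$, it equals $\sum_{k=j}^{i-1}(c_k-c_{i-1})\delta_k$. Both sums are nonnegative. Also,
$$\phi_j-Q_i(\mu_j)=\Big(\phi_j-\frac\omega2D_j\Big)+2\langle\mu_i,\zeta-\mu_j\rangle\ge0,$$
because $c_k\ge\omega/2$ and both vectors have nonnegative coordinates. Since $P_j(\mu_j)=\phi_j$ for $j\le m$ and $Q_0(\zeta)=0$, the claim follows.

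Next, $|\mu_i|\le1$, $\phi_i\le1$ and $1-s_i\ge1-s_1\ge\omega$. Therefore
$$\Phi(0)\le\frac32+\frac2\omega\le\frac3\omega.\tag{5.8}$$

For $1\le j\le m$, define $\Psi_j(\mu):=\Phi(\mu)\vee(D_j-1+|\mu|^2)$. Then $\Psi_j(\mu_j)=\phi_j$ by (5.6), and
$$\Psi_j(\mu)\ge(1-s_j)P_j(\mu)+s_j\big(D_j-1+|\mu|^2\big)=\phi_j+\frac{1+s_j}2|\mu-\mu_j|^2.\tag{5.9}$$

*Step 3: the payoff.* Write each of the $2m$ quadratics as $R(\mu)=\alpha_R-\langle z_R,\mu\rangle+|\mu|^2/2$. Every $z_R$ is orthogonal to $e_{m+1}$. Define
$$F=\sum_R\exp\Big(\frac{n\alpha_R}2+\frac{n|z_R|^2}4\Big)\,\mathbb 1\big\{|X-\sqrt n\,z_R-2e_{m+1}|\le1\big\}.$$
From now on $m$ is fixed and $n\to\infty$. On the ball indexed by $R$, the normal density is $e^{-n|z_R|^2/2+o(n)}$, and $w_{\sqrt n\mu}=e^{n(|\mu|^2/2-\langle z_R,\mu\rangle)+o(n)}$. Since $F$ has a fixed number of nonnegative terms,
$$L_0(\sqrt n\mu)=n\Phi(\mu)+o(n),\tag{5.10}$$
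uniformly for bounded $\mu$.

On the support of $F$, we have $\langle X,e_{m+1}\rangle\ge1$ and $|X|=O(\sqrt n)$. Thus $|\mathbb E[w_\lambda FX]|$ and $\mathbb E[w_\lambda F]$ agree up to a factor polynomial in $n$. By (2.2), uniformly for bounded $\mu$,
$$\ln|h(\sqrt n\mu)|^2=n\,\tau(\mu)+o(n),\tag{5.11}$$
where
$$\begin{aligned}\tau(\mu)&:=\max_R\Big(\alpha_R-\tfrac12|z_R|^2-2\langle z_R,\mu\rangle-|\mu|^2\Big)\\&=\max_R\,\min_y\big(R(y)+|\mu|^2-2\langle\mu,y\rangle\big).\end{aligned}$$
Taking $y=\zeta$ shows that $\tau(\mu)\le|\mu-\zeta|^2-1$. For $\mu=\mu_i$ with $0\le i\le m-1$, the choice $R=Q_i$ gives equality. By (5.7),
$$\tau(\mu_{j-1})=D_j-1,\qquad1\le j\le m.\tag{5.12}$$

*Step 4: the iterates.* We show by induction that
$$\lambda_j/\sqrt n\to\mu_j,\qquad\Lambda(\theta_j)/n\to\phi_j,\qquad1\le j\le m.$$
Suppose that $\lambda_{j-1}/\sqrt n\to\mu_{j-1}$, which holds for $j=1$. By (5.11), (5.12) and the continuity of $\tau$, we have $n^{-1}\ln|\theta_j|^2\to D_j-1$.

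Apply Proposition 3.3 with $\theta=0$ and $\theta'=\theta_j$. By (5.10), $\psi(\sqrt n\,\cdot)/n$ converges to $\Psi_j$ uniformly on bounded sets. Since $J=O(n)$ by (2.4), the points $\bar\mu/\sqrt n$ are bounded. So (5.9) gives $\psi(\bar\mu)/n\to\phi_j>0$ and $\bar\mu/\sqrt n\to\mu_j$. On the other hand, $\Lambda(0)\le L_0(\sqrt n\zeta)=o(n)$. The first assertion of the proposition therefore gives $\Lambda(\theta_j)/n\to\phi_j$. In particular $\Lambda(\theta_j)\ge\Lambda(0)$ for large $n$, and the second assertion gives $\lambda_j/\sqrt n\to\mu_j$.

Finally, apply (2.5) with $a'=\phi_m=\omega^m/2$ and, by (5.8), $a=3/\omega$. □

The following corollary summarizes the section.

**Corollary 5.3.** *Let $\rho_m$ be the limit, as $J_0\to\infty$, of the supremum of $\Delta_m/J$ over all dimensions and all payoffs with $J\ge J_0$. Then*
$$\rho_1=6-4\sqrt2,\qquad0<\rho_m\le\rho_1^m,\qquad\lim_{m\to\infty}m\,\rho_m^{1/m}=\ln2 .$$
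*The same holds if only bounded nonnegative payoffs are allowed.*

*Proof.* The value of $\rho_1$ is given by Theorem 4.1(i) and (ii). Theorem 5.1 gives the upper bounds. The lower bounds follow from Theorem 5.2, from $m\omega\to\ln2$, and from the monotonicity of $\Delta_m$ in $m$. □

## 6 Concluding remarks

We have found the exact worst-case powers by which joint optimization of linear CV and a Gaussian drift can outperform the sequential choices of [7], and the factorial rate at which repeated passes close the gap. The upper bounds limit every search within this family of estimators, including the two-time-scale algorithm. The examples show that better parameters exist. We do not claim that a particular stochastic algorithm finds them, and we have not counted the cost of estimating $g$ and $h$.

The use of second moments cannot be avoided in general. When the optimal variance is at least $C^2$, variances and second moments agree within a factor of two, and our upper bounds carry over to variances. Without such a condition, consider the nonnegative payoff $F=e^{X-1/2}-X/2$, which is in the spirit of an example in [5]. Its variance vanishes at $(\theta,\lambda)=(-1/2,1)$ and nowhere else, while $\theta^*=1/2$. Thus both IS alone and CV followed by IS have positive variance, although the joint minimum is zero.

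Two questions remain open. One is the exact value of $\rho_m$ for $m\ge2$. The other is the worst-case rate in a fixed dimension, since Theorem 5.2 uses dimension $m+2$.
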